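# Sizes, diameters and freezing of solution clusters in model RB

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large, how wide and how free of frozen variables a solution cluster of model RB can be, and how many clusters of each kind there are. We take arity $k\ge2$, domain size $N^\alpha$ with $\alpha>1/k$, and constraint density $\rho\in(1/k,1)$ in units of the satisfiability threshold. We determine the exact exponent of the number of clusters exceeding a given size and diameter. The largest cluster has $2^{(\rho^{-1/(k-1)}-1+o(1))N}$ solutions, and clusters of diameter $N$ disappear at $\rho=2/(k+1)$. We also give an explicit density $\rho_f$ above which every cluster has linearly many frozen variables. It is the exact freezing threshold for $k=2$. For $k\ge3$ it is exact if one move may change a superpolylogarithmic, sublinear number of variables. In all cases $\rho_f$ is strictly below the density at which freezing had been suggested to begin.

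## I. Introduction

A constraint satisfaction problem (CSP) asks for values of $N$ variables that meet a list of constraints. In many random CSPs the solutions break into clusters well before they cease to exist. Statistical physics describes this phase by a *complexity function*, the growth rate of the number of clusters of each size, which is computed with the cavity method [1, 2]. A variable is *frozen* in a cluster if it takes only one value there. The rigidity transition, where typical clusters acquire frozen variables, differs from the *freezing transition*, where the last unfrozen clusters disappear. The latter has been proposed as a barrier for algorithms, and has been estimated non-rigorously in [3].

There are also rigorous results. All clusters of random $k$-SAT have frozen variables at high enough density when $k$ is large [4]. The rigidity threshold is known for coloring with many colors and for several Boolean problems of large arity [5]. Estimates for the number of clusters of each size in $k$-SAT appear in [6]. Rare wide clusters occur in the binary perceptron [7], and rare adjacent solutions occur in SAT with logarithmic clause length [8]. The whole complexity function is explicit in the random subcube model [9], where the clusters are put in by hand.

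Model RB [10] is the standard random CSP with growing domains. Following the cavity study [11], Xu, Zhang, Liu and Gong [12] proved that above a density $\hat r$ its solutions split into well-separated regions. They describe the clusters as sub-exponentially small, although their bound is about the square root of the total number of solutions, which is $e^{\Theta(N\ln N)}$. From numerical evidence they suggest that clusters freeze at $\hat r$. Xu and Zhang [13] later showed that in the planted model the planted cluster has diameter $o(N)$ from a lower density onwards.

These works leave open which clusters actually occur. In the parameter range (1) below we prove two results.

- We find the joint complexity function of cluster size and diameter. The largest cluster has size $e^{\Theta(N)}$, with an explicit constant. This is far below the bound of [12], but it is not sub-exponential in $N$.
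- We find the complexity function of the number of unfrozen variables, and hence the freezing threshold, which lies strictly below $\hat r$. For $k\ge3$ our lower bound needs moves of superpolylogarithmic size. The upper bound holds for all sublinear moves.

Section II defines the model and collects three basic estimates. Section III states and proves the results, and Section IV discusses them. Two lemmas and some calculus are proved in the appendices.

## II. Model RB and phase transitions

The variables $[N]=\{1,\dots,N\}$ share a domain $D$ of size $d=N^\alpha$. There are $M=rN\ln N$ independent constraints, each generated in two steps.

1. Constraint $a$ chooses a uniform set $\partial a$ of $k$ variables.
2. It forbids a uniform set of $pd^k$ tuples of values for these variables, and *allows* the rest.

We ignore rounding of $d$, $M$ and $pd^k$. The sets $\partial a$ form the constraint hypergraph $H$. A *solution* is an assignment allowed by every constraint. Put
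$$q=1-p,\qquad r^*=-\frac{\alpha}{\ln q},\qquad \rho=\frac r{r^*},\qquad \Delta=r^*\ln N .$$
Then $q^\Delta=1/d$ and $M=\rho\Delta N$, and the expected number of solutions is $d^{(1-\rho)N}$.

For $\alpha>1/k$ and $p\le1-1/k$, the satisfiability threshold is $\rho=1$ [10]. The threshold for backtrack-free search is $\rho=1/k$ [14]. The density $\hat r$ of [12] is where the expected number of solution pairs first vanishes at some linear distance:
$$\frac{\hat r}{r^*}=\min_{0\le z\le1}\frac{1+z}{\hat G(z)},\qquad \hat G(z)=\frac{\ln[q^2+pq(1-z)^k]}{\ln q}.$$

Our proofs do not use these results. Throughout we fix
$$k\ge2,\qquad \alpha>1/k,\qquad 0<p<1,\qquad 1/k<\rho<1. \tag{1}$$
"W.h.p." means with probability tending to 1. "$X=d^{(a+o(1))N}$ w.h.p." means that $\ln X/(N\ln d)\to a$ in probability. We write $y_+=\max\{y,0\}$.

Unlike [12], we compute moments conditionally on $H$. Given $H$, sampling without replacement has two properties.

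- **(P1)** Any $n$ distinct pairs (constraint, tuple) are all allowed with probability at most $q^n$.
- **(P2)** Suppose an event depends on a bounded number of specified tuples of each constraint. Then its probability is within a factor $(1+O(d^{-k}))^M=1+o(1)$ of its probability in the *independent model*, where tuples are forbidden independently with probability $p$.

The third estimate concerns $H$ itself.

**Lemma 1.** Fix a family of $e^{O(N)}$ uniformly bounded symmetric functions $f$ on $[N]^k$, and let $\bar f$ be the average of $f$ over $[N]^k$. W.h.p., uniformly over the family,
$$\frac1\Delta\sum_a f(\partial a)=\rho N\bar f+o(N).$$

*Proof.* The terms $f(\partial a)$ are independent with mean $\bar f+O(1/N)$. By Hoeffding's inequality, their average deviates from its mean by more than $(\ln N)^{-1/3}$ with probability $\exp[-\Omega(N(\ln N)^{1/3})]$. Take a union bound. ∎

## III. Cluster structure of model RB

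Join two solutions when their Hamming distance is at most $\ell=\ell(N)\ge1$, and call the connected components *$\ell$-clusters*. For $\ell=1$ these are the clusters of [12]. For larger $\ell$ they are unions of such clusters, at mutual distance greater than $\ell$. The *diameter* of a cluster is the largest Hamming distance between two of its solutions.

Define
$$\Sigma(s,x)=1+s-\rho(1+s)^k-(k\rho-1)(x-s)_+,\qquad \kappa(y)=\rho\,\frac{1-(1-y)^k}{y}-1 .$$
The function $\kappa$ decreases strictly from $\kappa(0)=k\rho-1>0$ to $\kappa(1)=\rho-1<0$. Let $\delta^*$ be its zero.

**Theorem 1.** Assume (1) and $\ell=o(N)$. Fix $s\ge0$ and $x\in[0,1]$. Let $\mathcal N(s,x)$ be the number of $\ell$-clusters with at least $2^{sN}$ solutions and diameter at least $xN$. Then w.h.p.
$$\mathcal N(s,x)=\begin{cases}d^{(\Sigma(s,x)+o(1))N}&\text{if }\Sigma(s,x)>0,\\ 0&\text{if }\Sigma(s,x)<0.\end{cases}$$
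For $x=0$ the same holds whenever $\ell\le\delta N$ for a fixed $\delta<\delta^*$.

Thus the largest cluster has $2^{(s_{\max}+o(1))N}$ solutions and the largest diameter is $(x_{\max}+o(1))N$, where
$$s_{\max}=\rho^{-1/(k-1)}-1,\qquad x_{\max}=\min\Big\{1,\frac{1-\rho}{k\rho-1}\Big\}.$$
Clusters of diameter exactly $N$ exist for $\rho<2/(k+1)$ and do not exist for $\rho>2/(k+1)$. The last sentence of the theorem sharpens the decomposition of [12]. For every $\delta<\delta^*$, the solutions split into regions at mutual distance more than $\delta N$, each of size at most $2^{(s_{\max}+o(1))N}$.

To describe freezing, put
$$\psi(n)=\frac{\ln(1-p^n)}{\ln(1-p)},\qquad \Lambda(t)=\sum_{j=0}^{k-1}\binom{k-1}{j}t^j(1-t)^{k-1-j}\psi(2^j),\qquad G(z)=1+k\int_0^z\Lambda(t)\,dt .$$
Since $-\ln(1-p^n)=\sum_{j\ge1}p^{jn}/j$, the function $\psi$ is convex and decreases from $\psi(1)=1$ to $0$. Hence $\Lambda$ decreases on $[0,1]$, and we may define
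$$\Phi(u)=\min_{0\le z\le u}\,[1+z-\rho G(z)]=1-\rho-\int_0^u\big(k\rho\Lambda(t)-1\big)_+\,dt. \tag{2}$$

**Theorem 2.** Assume (1) and $\ell=o(N)$. Fix $u\in[0,1]$. Let $\mathcal N_f(u)$ be the number of $\ell$-clusters with at least $uN$ unfrozen variables.

(a) W.h.p. $\mathcal N_f(u)\le d^{(\Phi(u)+o(1))N}$. In particular, $\mathcal N_f(u)=0$ w.h.p. if $\Phi(u)<0$.

(b) Suppose that $k=2$, or that $\ln\ell/\ln\ln N\to\infty$. If $\Phi(u)>0$, then w.h.p. $\mathcal N_f(u)=d^{(\Phi(u)+o(1))N}$.

The sign of $\Phi(1)$ changes at
$$\rho_f=\min_{0\le z\le1}\frac{1+z}{G(z)} .$$
Above $\rho_f$, every cluster has linearly many frozen variables. Below $\rho_f$, under the hypothesis of (b), there are $d^{\Omega(N)}$ clusters with no frozen variable at all. Appendix C shows that
$$\frac2{k+1}<\rho_f<\frac{\hat r}{r^*}, \tag{3}$$
and that for $k=2$ and $p\le2/3$,
$$\rho_f=\frac12\left(1+\sqrt{\frac{1-\theta}{2-\theta}}\right),\qquad \theta=\frac{\ln(1-p^2)}{\ln(1-p)} . \tag{4}$$

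The example of [12] has $k=2$, $p=0.4$, $\alpha=0.8$ and $\hat r\approx0.8815\,r^*$. Formula (4) gives $\rho_f\approx0.8151$. The transition there is discontinuous: just below it some clusters have no frozen variable, and just above it every cluster has more than 41% of its variables frozen. The table gives values for this example, with $u_{\max}$ the limiting largest fraction of unfrozen variables in a cluster.

| $\rho$ | $s_{\max}$ | $x_{\max}$ | $u_{\max}$ | $\delta^*$ |
|---|---|---|---|---|
| 0.60 | 0.667 | 1 | 1 | 0.333 |
| 0.75 | 0.333 | 0.500 | 1 | 0.667 |
| 0.85 | 0.176 | 0.214 | 0.275 | 0.824 |
| 0.94 | 0.064 | 0.068 | 0.072 | 0.936 |

### A. Families of solutions

In this subsection and the next we assume $\ell\le(\delta+o(1))N$ with $0\le\delta<\delta^*$. This covers both cases of Theorem 1.

Regard an assignment as a set of $N$ pairs (variable, value). A *partial solution* is a subset of a solution. For a family $\mathcal T$ of partial assignments, put
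$$m(\mathcal T)=\frac1N\Big|\bigcup_{\tau\in\mathcal T}\tau\Big|,\qquad c(\mathcal T)=\frac1{N^k}\Big|\bigcup_{\tau\in\mathcal T}\tau^k\Big|,\qquad F(\mathcal T)=m(\mathcal T)-\rho\,c(\mathcal T),$$
where $\tau^k$ is the Cartesian power. So $m$ measures the values that the family uses, and $c$ measures the tuples that it exposes to the constraints.

**Lemma 2.** Fix an integer $t$, a real $\gamma$ and $\varepsilon>0$. W.h.p. at most $d^{(\gamma+\varepsilon)N}$ families of at most $t$ partial solutions have $F\le\gamma$. In particular, w.h.p. none has $F\le-1$.

*Proof.* Order the members of a family. Its *type* records, for each variable, which members assign it and which of them agree on it. There are $e^{O(N)}$ types, and each contains at most $d^{mN}$ families.

The type determines the number $f(v_1,\dots,v_k)$ of distinct tuples of values given to $(v_1,\dots,v_k)$ by the members that assign all these variables. The average of this function is $\bar f=c$. By (P1) and Lemma 1, a given family consists of partial solutions with probability at most $q^{\sum_af(\partial a)}=d^{-\rho cN+o(N)}$. The expected number of families with $F\le\gamma$ is therefore at most $d^{(\gamma+o(1))N}$. Apply Markov's inequality. ∎

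Inside a cluster, new values can be introduced a few at a time, and each such step lowers $F$.

**Lemma 3.** Fix $t$ and $\varepsilon>0$ with $\delta+2\varepsilon<\delta^*$. W.h.p. the following holds for every $\ell$-cluster $\mathcal C$ and every family $\mathcal T$ of at most $t$ partial solutions that contains a member of $\mathcal C$. By adding a bounded number of members of $\mathcal C$, we can obtain a family $\mathcal T'$ such that every $\tau\in\mathcal C$ has at most $\varepsilon N$ pairs outside $\bigcup\mathcal T'$, and
$$F(\mathcal T')\le F(\mathcal T)-\kappa(\delta+2\varepsilon)\,[m(\mathcal T')-m(\mathcal T)].$$

*Proof.* Call a pair *new* if it lies outside the union of the current family. Suppose some $\tau\in\mathcal C$ has more than $\varepsilon N$ new pairs. Follow a path in $\mathcal C$ from a member of the family to $\tau$. The number of new pairs starts at $0$ and changes by at most $\ell$ per step. So some solution on the path has $yN$ new pairs with $\varepsilon<y\le\delta+2\varepsilon$.

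Add this solution to the family. Then $m$ grows by $y$. Every tuple containing a new pair is new, so $c$ grows by at least $1-(1-y)^k$. Hence $F$ drops by at least $y\kappa(y)\ge y\kappa(\delta+2\varepsilon)$.

Repeat while possible. Initially $F\le t$, so after $\lceil(t+1)/(\varepsilon\kappa(\delta+2\varepsilon))\rceil$ additions we would have $F\le-1$. By Lemma 2 the process stops sooner. ∎

### B. Size and diameter of clusters

We now prove the upper bound in Theorem 1. Lemma 3 leaves $\varepsilon N$ variables uncontrolled, and the trivial bound $d^{\varepsilon N}$ for their values is much too large. Appendix A proves a better one.

**Lemma 4.** There is a constant $C_0$ such that, for every sufficiently small fixed $\varepsilon>0$, w.h.p. every assignment of all but $\lceil\varepsilon N\rceil$ variables extends to at most $(C_0/\varepsilon)^{C_0\varepsilon N}$ solutions.

Fix a small $\varepsilon>0$. We write $o_\varepsilon(1)$ for errors that vanish, uniformly over clusters, as $N\to\infty$ and then $\varepsilon\to0$. Let $\mathcal C$ have at least $2^{sN}$ solutions and diameter at least $xN$.

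**Step 1: containers.** We cover $\mathcal C$ by boundedly many sets that behave like product sets of solutions. This is an elementary relative of the container method [15].

Apply Lemma 3 to one solution of $\mathcal C$, and let $W$ be the union of the resulting family. During this process $F$ starts below $1$ and stays above $-1$. For small $\varepsilon$ it follows that $|W|\le m_0N$, where $m_0=1+4/\kappa(\delta)$ does not depend on $\varepsilon$.

Let $\mathcal A=\{\tau\cap W:\tau\in\mathcal C\}$ and $\zeta=\varepsilon(\varepsilon/m_0)^k$. Begin a list $A_1,A_2,\dots$ with the members of the family just found, and write $\Gamma=\bigcup_iA_i^k$. As long as some $A\in\mathcal A$ has $|A^k\setminus\Gamma|>\zeta N^k$, append it to the list. Since $\Gamma\subseteq W^k$, the final length $t$ is bounded.

The sets $A_i$ cut $W$ into at most $2^t$ cells. Define the *container* $K$ of $A\in\mathcal A$ as the union of the cells $P$ with $|A\cap P|\ge(\varepsilon/m_0)|P|$. Then $|A\setminus K|\le\varepsilon N$. A product of $k$ cells either lies inside $\Gamma$ or is disjoint from it. Moreover, $A^k$ fills at least a fraction $(\varepsilon/m_0)^k$ of every product of cells of $K$. Therefore
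$$|K^k\setminus\Gamma|\le(m_0/\varepsilon)^k\,|A^k\setminus\Gamma|\le\varepsilon N^k. \tag{5}$$

**Step 2: some container is large.** There are at most $2^{2^t}$ containers. So one container $K$ serves at least $2^{-2^t}|\mathcal C|$ solutions, each having at most $2\varepsilon N$ pairs outside $K$.

Let $n_v$ be the number of values of $v$ in $K$. To specify one of these solutions, first choose a set $E$ of $\lceil2\varepsilon N\rceil$ variables containing those whose pairs lie outside $K$. Next choose the values outside $E$. Since $n\le2^{n-1}$ for integers $n\ge0$, this can be done in at most
$$\prod_{v\notin E}n_v\le2^{|K|-N+|E|}$$
ways. Finally, choose the completion on $E$. The first choice has $2^{o_\varepsilon(1)N}$ outcomes, and so does the last, by Lemma 4. Hence
$$|K|/N\ge1+s-o_\varepsilon(1).$$

**Step 3: a family with small $F$.** Let $\mathcal T_1$ consist of the sets $A_i\cap K$ and one solution served by $K$, and put $m_1=m(\mathcal T_1)$. The sets $A_i$ cover $W$, so $|K|/N\le m_1\le|K|/N+2\varepsilon$. Also $m_1\ge1$. By (5), $c(\mathcal T_1)\ge(|K|/N)^k-\varepsilon$, and thus
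$$F(\mathcal T_1)\le m_1-\rho m_1^k+o_\varepsilon(1).$$

Extend $\mathcal T_1$ to a family $\mathcal T_2$ by Lemma 3. Two solutions at distance at least $xN$ together contain at least $(1+x)N$ pairs. So $m(\mathcal T_2)\ge1+x-2\varepsilon$, and
$$F(\mathcal T_2)\le m_1-\rho m_1^k-\kappa(\delta)(1+x-m_1)_++o_\varepsilon(1).$$
For $m_1\ge1$, the main term has derivative at most $1-k\rho+\kappa(\delta)\le0$. By Step 2,
$$F(\mathcal T_2)\le1+s-\rho(1+s)^k-\kappa(\delta)(x-s)_++o_\varepsilon(1).$$
If $\delta=0$ or $x=0$, the right side is $\Sigma(s,x)+o_\varepsilon(1)$.

The family $\mathcal T_2$ has bounded size. It contains a full solution, and all its full solutions lie in $\mathcal C$, so it determines $\mathcal C$. Lemma 2 now gives $\mathcal N(s,x)\le d^{(\Sigma(s,x)+o(1))N}$ w.h.p., which is the upper bound in Theorem 1. ∎

Since $\rho2^{k-1}\ge\rho k>1$, we have $\Sigma(s,x)<0$ for all $s\ge1$. In particular,
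$$\text{w.h.p. every $\ell$-cluster has fewer than }2^N\text{ solutions.} \tag{6}$$

### C. Construction of clusters

Both lower bounds come from one construction. Fix $u\in[0,1]$ and let $U=\{1,\dots,\lceil uN\rceil\}$. Give every variable a *first slot* $v^0$, and every $v\in U$ a *second slot* $v^1$. A *slot tuple* of constraint $a$ chooses one slot of each variable in $\partial a$. A *test* is a nonempty set of slot tuples of one constraint.

A *scheme*, which may depend on $H$, consists of the following.

- An ordering of the slots in which all first slots precede all second slots.
- For each constraint, the basic test, whose only tuple consists of first slots.
- For each $v\in U$ and each constraint containing $v$, some disjoint tests *owned by $v$*. Every tuple in these tests has $v^1$ as its last slot.

All tests of a constraint are then pairwise disjoint.

A *filling* gives each slot a value, with different values in the two slots of a variable. It is *valid* if every test contains at least one tuple that becomes allowed. The first slots of a valid filling carry a solution, called its *base*.

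A test with $n$ tuples has *weight* $\psi(n)/\Delta$. In the independent model it is passed with probability $1-p^n=d^{-\psi(n)/\Delta}$. The *load* $\lambda_v$ is the total weight of the tests owned by $v$. Thus a second slot offers about $d$ choices, each succeeding with probability $d^{-\lambda_v}$. Appendix B proves the following by the second moment method.

**Lemma 5.** Fix $\Psi>0$. Suppose that w.h.p. the scheme satisfies
$$\max_{B\subseteq U}\sum_{v\in B}(\lambda_v-1)\le(1-\rho-\Psi+o(1))N .$$
Then w.h.p. at least $d^{(\Psi-o(1))N}$ solutions are bases of valid fillings.

In our schemes, the tests owned by $v$ in constraint $a$ have total weight $g_v(\partial a\setminus v)/\Delta$. Here the functions $g_v$ are bounded and symmetric, and the collection $(g_v)_{v\in U}$ has $e^{O(N)}$ possibilities. Applying Lemma 1 to $\sum_i\mathbf 1\{v_i\in B\}\,g_{v_i}((v_j)_{j\ne i})$ gives
$$\sum_{v\in B}\lambda_v=\sum_{v\in B}k\rho\,\bar g_v+o(N)\quad\text{uniformly in }B\subseteq U, \tag{7}$$
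where $\bar g_v$ is the average of $g_v$ over $[N]^{k-1}$. We call $k\rho\bar g_v$ the *mean load*.

*Proof of the lower bound in Theorem 1.* Let $\Sigma(s,x)>0$, so that $s<1$. Put $u=\max\{s,x\}$, and order the second slots by the index of their variable. We build a cube with a path attached.

- For $v\le\lceil sN\rceil$, every slot tuple with last slot $v^1$ is a test by itself. The mean load is $k\rho(1+v/N)^{k-1}+o(1)$.
- Every other $v\in U$ owns one test in each of its constraints. Its only tuple uses $w^1$ for $w\le v$ and $w^0$ for $w>v$. The mean load is $k\rho$.

In a valid filling, the first $\lceil sN\rceil$ variables can be switched freely between their two values. This gives a cube of at least $2^{sN}$ solutions. From its far corner, the remaining variables of $U$ can be switched one at a time. So the cluster of the base has size at least $2^{sN}$ and diameter at least $xN$.

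All mean loads exceed 1. By (7), Lemma 5 applies with
$$\Psi=1-\rho-\int_0^s\big(k\rho(1+t)^{k-1}-1\big)dt-(k\rho-1)(x-s)_+=\Sigma(s,x).$$
By (6), one cluster contains fewer than $2^N=d^{o(N)}$ bases. This completes the proof of Theorem 1. ∎

### D. Freezing of clusters

Unfreezing all variables is cheaper than changing them all. To give $v$ a new value, each constraint at $v$ only needs to accept it for *some* available values of its other variables. Unfreezing therefore becomes easier as it spreads. The idea of finding the freezing threshold from rare histories of such a process is due to Braunstein, Dall'Asta, Semerjian and Zdeborová [3]. In model RB, convexity identifies the cheapest history.

*Proof of Theorem 2(a).* The bound given by $z=0$ in (2) is the first moment bound on the number of solutions. So fix $z\in(0,u]$ and integers $L\ge2$ and $T\ge1$.

Let $\mathcal C$ have at least $uN$ unfrozen variables. List its solutions as $\sigma_0,\sigma_1,\dots$ so that each one after $\sigma_0$ is within distance $\ell$ of an earlier one. Scan the list, and *record* each pair (variable, value) when it first appears, unless $L$ values of that variable are already recorded. Each solution after $\sigma_0$ adds at most $\ell=o(N)$ records, and together they add at least $uN$.

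For $b=1,\dots,T$, end round $b$ with the first solution at which the number of added records reaches $bzN/T$. Stop after round $T$. Each round then has $(z/T+o(1))N$ records. Let $R_v^b$ be the set of values of $v$ recorded by the end of round $b$, with $R_v^0=\{\sigma_0(v)\}$, and let $n_v^b=|R_v^b|$. The array $(R_v^b)$ is the *history*. It contains $\sigma_0$, so it determines $\mathcal C$.

Call $w$ *quiet* in round $b$ if $n_w^b=n_w^{b-1}<L$. Throughout that round a quiet variable takes values in $R_w^{b-1}$. Suppose that $(v,i)$ is recorded in round $b$, that $v\in\partial a$, and that the other variables of $a$ are quiet in round $b$. Then $a$ allows at least one tuple of
$$\{i\}\times\prod_{w\in\partial a\setminus v}R_w^{b-1}. \tag{8}$$
In each tuple of (8), the pair $(v,i)$ comes from round $b$ and all other pairs were recorded before that round. So for each $a$ the sets (8) are pairwise disjoint, and they avoid the tuple of $\sigma_0$.

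Fix the numbers $(n_v^b)$, for which there are at most $L^{TN}$ choices. There are at most $d^{(1+z+o(1))N}$ candidate histories with these numbers. By (P2) and Lemma 1, the probability that $\sigma_0$ is a solution and all requirements (8) hold is $d^{-\rho N(1+\bar f)+o(N)}$, where
$$f(v_1,\dots,v_k)=\sum_{b=1}^T\sum_{i=1}^k\big(n_{v_i}^b-n_{v_i}^{b-1}\big)\,\psi\Big(\prod_{j\ne i}n_{v_j}^{b-1}\Big)\,\mathbf 1\{v_j\text{ is quiet in round }b\text{ for all }j\ne i\}.$$

A variable that is not quiet either gains a record in the round or already has $L$ records. The first case covers a fraction at most $z/T+o(1)$ of the variables. In the second case the factor $\psi$ is at most $\psi(L)$. Hence
$$\bar f\ge\frac{kz}T\sum_{b=1}^T\Big[\mathbb E\,\psi\big(X_1^b\cdots X_{k-1}^b\big)-\psi(L)-\frac kT\Big]-o(1),$$
where the $X_j^b$ are independent copies of $n_w^{b-1}$ for a uniform variable $w$. They are positive integers with mean $1+y$, where $y=(b-1)z/T+o(1)\in[0,1]$.

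Every convex function $h$ satisfies $h(n)\ge h(1)+(n-1)(h(2)-h(1))$ at positive integers $n$. Therefore
$$\mathbb E\,h(X_j^b)\ge(1-y)h(1)+yh(2).$$
The function $\psi(n_1\cdots n_{k-1})$ is convex in each argument. Applying the last inequality to one argument at a time gives
$$\mathbb E\,\psi\big(X_1^b\cdots X_{k-1}^b\big)\ge\Lambda(y).$$
Since $\Lambda$ decreases, its left Riemann sum is at least its integral, so
$$1+\bar f\ge G(z)-k\psi(L)-k^2/T-o(1).$$

The expected number of histories meeting all requirements is thus at most
$$d^{\,[1+z-\rho G(z)+k\psi(L)+k^2/T+o(1)]N}.$$
Apply Markov's inequality, take $L$ and $T$ large, and minimize over $z$. ∎

*Proof of Theorem 2(b).* The case $u=0$ follows from Theorem 1, so let $u>0$. Fix $T$ with $k/T<\Phi(u)$. Split $U$ into $T$ blocks of nearly equal size.

Consider the factor graph, which joins each constraint to its variables. Call a variable *exceptional* if its ball of radius $2T$ is not a tree. W.h.p. all degrees are $O(\ln N)$, by the Chernoff bound. The expected number of cycles through $j$ constraints is $O((\ln N)^j)$ for fixed $j$. An exceptional variable lies within distance $2T$ of a cycle of length at most $4T$, so w.h.p. there are $(\ln N)^{O(1)}$ of them. Move the exceptional variables of $U$ into block 1, and order the second slots by blocks.

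Each $v\in U$ owns one test in each of its constraints. The test consists of all slot tuples that use $v^1$, either slot of each variable in an earlier block, and the first slot of every other variable. If $j$ variables of the constraint lie in earlier blocks, the test has $2^j$ tuples. So the mean load in block $b$ is $k\rho\Lambda((b-1)u/T)+o(1)$.

By (2) and (7), Lemma 5 applies with $\Psi=\Phi(u)-k/T$, where $k/T$ bounds the error of the Riemann sum. We claim that every $v\in U$ is unfrozen in the cluster of the base of any valid filling. Together with (6) and part (a), this proves (b) on letting $T$ grow.

If $v$ is in block 1, its tests say that it can be switched alone. Otherwise $v$ is not exceptional, and we build a rearrangement on its tree neighborhood, in the manner of [16]. Start with $R=\{v\}$. For each $w\in R$, treat every constraint at $w$ except the one through which $w$ joined $R$. To treat a constraint, choose an allowed tuple from the test that $w$ owns there, and add to $R$ the other variables whose second slots it uses.

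These added variables lie in earlier blocks than $w$. So the recursion has depth less than $T$ and stays inside the tree. Now switch all variables of $R$ to their second values. Because we are in a tree, each constraint meeting $R$ was treated exactly once, and it sees its chosen tuple. We obtain a solution that differs from the base at $v$ and lies at distance $|R|=O((\ln N)^T)$ from it. If $\ln\ell/\ln\ln N\to\infty$, this is a single move.

For $k=2$ we can instead switch the variables of $R$ one at a time, in increasing order of blocks. Consider a constraint on $\{w,w'\}$ that was treated at $w$. If $w'\notin R$, it sees only its basic tuple and its chosen tuple. If $w'\in R$, then $w'$ is switched first. The intermediate tuple uses the second slot of $w'$ and the first slot of $w$. It is the only tuple in the test that $w'$ owns in this constraint, so it is allowed. Thus the path consists of solutions, and the claim holds for every $\ell\ge1$. ∎

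## IV. Conclusion and discussion

Under (1) and for sublinear moves, almost all solutions lie in clusters with $2^{o(N)}$ solutions and $o(N)$ unfrozen variables. This follows from (6), because $\Sigma(s,0)$ and $\Phi(u)$ are smaller than $1-\rho$ for $s,u>0$. The description of clusters as sub-exponential in [12] is therefore correct for typical clusters. It is correct for all clusters only on the scale $N\ln N$.

The extreme clusters are of different kinds. The largest size is attained by clusters containing a Boolean cube, and the largest diameter by clusters containing a long path. For $\rho>2/(k+1)$ no cluster attains both, since $\Sigma(s,x_{\max})<0$ for every $s>0$. Under the hypothesis of Theorem 2(b) there is also a phase $2/(k+1)<\rho<\rho_f$ in which some clusters have no frozen variable, although all diameters are at most a fixed fraction of $N$ smaller than one. The exponent $\Sigma$ depends on the model only through $k$ and $\rho$, whereas $\Phi$ also depends on the tightness $p$.

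We have not determined the freezing threshold for $k\ge3$ with single-variable moves. In that case our theorems give unfrozen clusters below $2/(k+1)$ and exclude them above $\rho_f$. The obstacle is that an allowed tuple may be unreachable through other allowed tuples of the same constraint. It would be interesting to know whether the threshold then depends on the move size.

## Appendix A: Number of completions

We prove Lemma 4. Put $\gamma=(k\rho-1)/3>0$, and let $E$ be a set of $\lceil\varepsilon N\rceil$ variables. A constraint is *private* to $v\in E$ if $v$ is its only variable in $E$. Call $v$ *good* if it has at least $(1+\gamma)\Delta$ private constraints, and *bad* otherwise.

**Bad variables.** Fix $B\subseteq E$ with $|B|=b$. The number of constraints private to members of $B$ is binomial with mean
$$Mb\binom{N-|E|}{k-1}\Big/\binom Nk=\big(k\rho(1-\varepsilon)^{k-1}+o(1)\big)\Delta b\ge(1+2\gamma)\Delta b,$$
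provided $\varepsilon$ is small. By the Chernoff bound, all of $B$ is bad with probability at most $d^{-c_0b}$, where $c_0>0$ does not depend on $\varepsilon$.

There are at most $(2e/\varepsilon)^{|E|}$ pairs $(E,B)$. Take the least $b$ with $d^{c_0b}\ge(2e/\varepsilon)^{2|E|}$. W.h.p. every $E$ has fewer than $b$ bad variables. These can be assigned in at most
$$d^{b-1}\le(2e/\varepsilon)^{2|E|/c_0} \tag{9}$$
ways.

**Good variables.** Condition on $H$. Given $E$ and an assignment $\xi$ outside $E$, call a pair $(v,i)$ *available* if $v$ is good and all its private constraints allow $i$ together with $\xi$.

Different pairs involve different pairs (constraint, tuple). By (P1), any $n$ given pairs are all available with probability at most $d^{-(1+\gamma)n}$. Take $n=\lceil(3+2/\gamma)N\rceil$, so that $\binom{Nd}n\le(eNd/n)^n\le d^n$. The probability that some $(E,\xi)$ has $n$ available pairs is at most
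$$(2d)^N d^{n}d^{-(1+\gamma)n}\le(2/d)^N\to0 .$$

A completion of $\xi$ uses an available pair at each good variable. By the inequality of arithmetic and geometric means, the good variables can therefore be assigned in at most $(1+n/|E|)^{|E|}$ ways. Multiplying by (9) proves the lemma. ∎

## Appendix B: The second moment

We prove Lemma 5. As with the threshold for small subgraphs of a random graph [17], the main point is to control every substructure. Taking $B=\emptyset$ in the hypothesis shows that $\Psi\le1-\rho$.

**Substructures.** For a set $S$ of slots, let $\omega(S)$ be the total weight of the tests having at least one tuple inside $S$. We claim that w.h.p., uniformly in $S$,
$$|S|-\omega(S)\ge\min\{(1-\rho)|S|,\ \Psi N\}-o(N). \tag{10}$$

The tests are disjoint and $\psi\le1$. So $\Delta\omega(S)$ is at most the number of slot tuples inside $S$, summed over constraints. Lemma 1, applied to the product of the numbers of slots that the $k$ variables have in $S$, gives
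$$\omega(S)\le\rho N(|S|/N)^k+o(N).$$
This proves (10) when $|S|\le N$.

If $|S|>N$, let $S_0$ consist of the earliest $N$ slots of $S$. The remaining slots are the second slots of some $B\subseteq U$. A tuple inside $S$ but not inside $S_0$ has its last slot in $S\setminus S_0$, so any test containing it is owned by a member of $B$. Hence
$$|S|-\omega(S)\ge N-\omega(S_0)-\sum_{v\in B}(\lambda_v-1)\ge\Psi N-o(N).$$
This completes the proof of (10).

**Two fillings.** Condition on $H$, and let $Y$ count the valid fillings. By (P2), we may compute probabilities concerning one or two fillings in the independent model, at the cost of a factor $1+o(1)$. There every filling is valid with the same probability $\pi$.

For fillings $\varphi$ and $\varphi'$, let $S$ be the set of slots whose value under $\varphi$ is also used by $\varphi'$ at the same variable. A test with no tuple inside $S$ involves, under $\varphi$, only tuples of values that $\varphi'$ does not use. Thus both fillings are valid with probability at most $\pi^2d^{\omega(S)}$, and
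$$\frac{\mathbb E[Y^2\mid H]}{\mathbb E[Y\mid H]^2}\le(1+o(1))\,\mathbb E_S\,d^{\omega(S)} . \tag{11}$$
Here $S$ comes from two independent uniform fillings. Its law does not depend on $H$. Each fixed set $S'$ of slots satisfies $\mathbb P(S\supseteq S')\le(2/d)^{|S'|}$.

Choose $\beta\in(1/k,\alpha)$, put $Q=q^{-2^k}$, and choose $\eta\in(0,1)$ with $Qr\eta^{k-1}\le(\alpha-\beta)/2$.

**Large overlaps.** There are at most $2N$ slots. By (10), the sets with $|S|>\eta N$ contribute to (11) at most
$$16^N d^{-\min\{(1-\rho)\eta,\Psi\}N+o(N)}=o(1). \tag{12}$$

**Small overlaps.** Let $e(S)$ count the constraints all of whose variables have a slot in $S$. A constraint has at most $2^k$ tests, so $d^{\omega(S)}\le Q^{e(S)}$. Averaging over $H$ gives
$$\mathbb E_H\,Q^{e(S)}\le\exp\big[QM(|S|/N)^k\big].$$
For $|S|\le N^{1-\beta}$ this is $1+o(1)$, since $k\beta>1$. For $N^{1-\beta}<|S|=n\le\eta N$ it is at most $N^{(\alpha-\beta)n/2}$, while
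$$\mathbb P(|S|=n)\le\binom{2N}n(2/d)^n\le\big(4eN^{\beta-\alpha}\big)^n .$$
Summing over $n$ gives
$$\mathbb E_H\,\mathbb E_S\big[(Q^{e(S)}-1)\,\mathbf 1\{|S|\le\eta N\}\big]=o(1).$$
The integrand is nonnegative. By Markov's inequality, w.h.p. over $H$ the small overlaps contribute at most $1+o(1)$ to (11). With (12), Chebyshev's inequality gives $Y\ge\frac12\mathbb E[Y\mid H]$ w.h.p.

**Distinct bases.** Let $Y_\sigma$ count the valid fillings with base $\sigma$. Two fillings with the same base have $|S|\ge N$, and then the right side of (10) is $\Psi N-o(N)$. The calculation in (12) yields
$$\mathbb E\Big[\sum_\sigma Y_\sigma^2\,\Big|\,H\Big]\le d^{-\Psi N+o(N)}\,\mathbb E[Y\mid H]^2 .$$
By the Cauchy–Schwarz inequality, the number of bases is at least $Y^2/\sum_\sigma Y_\sigma^2$. By Markov's inequality, this is at least $d^{(\Psi-o(1))N}$ w.h.p. ∎

## Appendix C: Location of $\rho_f$

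For $0<t\le1$ we have $(1-t)^{k-1}<\Lambda(t)<1$. Concavity of the logarithm gives $\ln(q+py)\ge(1-y)\ln q$ for $y\in[0,1]$. Together these yield
$$\hat G(z)\le2-(1-z)^k<G(z)<1+kz\qquad(0<z\le1). \tag{13}$$

Since $G(0)=1$ and $G'(0)=k>1$, we have $\rho_f<1$, and the minimum defining $\rho_f$ is attained at some $z_f>0$. Then
$$\rho_f>\frac{1+z_f}{1+kz_f}\ge\frac2{k+1}.$$
Also $(1+z)/\hat G(z)>\rho_f$ for every $z\in[0,1]$. For $z>0$ this follows from (13), and at $z=0$ the ratio is 1. This proves (3).

As $p\to0$, both $G$ and $\hat G$ tend uniformly to $2-(1-z)^k$. So the location suggested in [12] agrees with $\rho_f$ in the limit of loose constraints.

For $k=2$ we have $G(z)=1+2z-(1-\theta)z^2$, with $\theta=\psi(2)$. The derivative of $(1+z)/G(z)$ has the sign of $(1-\theta)(1+z)^2-(2-\theta)$. The power series for $\psi$ gives $\theta\le p$. So for $p\le2/3$ the minimum is attained at
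$$z_f=\sqrt{\frac{2-\theta}{1-\theta}}-1\le1,$$
and $\rho_f=1/G'(z_f)$, which is (4).

Finally, $\rho>\rho_f$ implies $\Phi(z_f)<0$. Then w.h.p. every cluster has more than $(1-z_f)N$ frozen variables. For $k=2$ and $p=0.4$ we have $\theta\approx0.3413$ and $1-z_f\approx0.4131$.

## References

1. M. Mézard, M. Palassini and O. Rivoire, *Landscape of solutions in constraint satisfaction problems*, arXiv:cond-mat/0507451.
2. F. Krzakala, A. Montanari, F. Ricci-Tersenghi, G. Semerjian and L. Zdeborová, *Gibbs states and the set of solutions of random constraint satisfaction problems*, Proc. Natl. Acad. Sci. USA 104, 10318 (2007).
3. A. Braunstein, L. Dall'Asta, G. Semerjian and L. Zdeborová, *The large deviations of the whitening process in random constraint satisfaction problems*, arXiv:1602.01700.
4. D. Achlioptas and F. Ricci-Tersenghi, *On the solution-space geometry of random constraint satisfaction problems*, STOC 2006.
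5. M. Molloy, *The freezing threshold for k-colourings of a random graph*, J. ACM 65 (2018); M. Molloy and R. Restrepo, *Frozen variables in random boolean constraint satisfaction problems*, arXiv:1209.4829.
6. *Condensation and counting in random k-SAT*, arXiv:2612.43793.
7. E. Abbe, S. Li and A. Sly, *Binary perceptron: efficient algorithms can find solutions in a rare well-connected cluster*, STOC 2022.
8. C. Zhao, *Solution-space geometry of logarithmic-width K-SAT and self-referential hardness*, arXiv:2611.35985.
9. T. Mora and L. Zdeborová, *Random subcubes as a toy model for constraint satisfaction problems*, arXiv:0710.3804.
10. K. Xu and W. Li, *Exact phase transitions in random constraint satisfaction problems*, J. Artif. Intell. Res. 12, 93 (2000).
11. C. Zhao, P. Zhang, Z. Zheng and K. Xu, *Analytical and belief-propagation studies of random constraint satisfaction problems with growing domains*, Phys. Rev. E 85, 016106 (2012).
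12. W. Xu, P. Zhang, T. Liu and F. Gong, *Solution space structure of random constraint satisfaction problems with growing domains*, J. Stat. Mech. P12006 (2015); arXiv:1505.06802.
13. W. Xu and Z. Zhang, *The solution space structure of planted constraint satisfaction problems with growing domains*, arXiv:2108.01761.
14. L. Li, T. Liu and K. Xu, *Exact phase transition of backtrack-free search with implications on the power of greedy algorithms*, arXiv:0811.3055.
15. J. Balogh, R. Morris and W. Samotij, *Independent sets in hypergraphs*, J. Amer. Math. Soc. 28 (2015); D. Saxton and A. Thomason, *Hypergraph containers*, Invent. Math. 201 (2015).
16. G. Semerjian, *On the freezing of variables in random constraint satisfaction problems*, arXiv:0705.2147.
17. B. Bollobás, *Threshold functions for small subgraphs*, Math. Proc. Cambridge Philos. Soc. 90 (1981).
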